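# How Many Independent Demonstrations Is a Structured Prompt Worth? A Leverage Law for Bayesian In-Context Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated demonstrations repeat one another, but they can also inform the query. We ask how many independent demonstrations a correlated prompt is guaranteed to be worth to a Bayes-optimal learner whose task prior is unspecified. For in-context linear regression, the answer is one number $N(S)$, computed from ridge leverage scores of the similarity kernel $S$. For every log-concave prior, in every dimension, the prompt does as well as $(1-o(1))N(S)$ independent demonstrations, up to a factor $1+o(1)$ in excess risk and a floor of order $\mathrm{polylog}/N(S)$. No mixing or spectral assumption is needed, and the Gaussian prior shows that $N(S)$ cannot be improved. Vertex-transitive prompts keep their full length. An autoregressive prompt keeps at least half, however strong its correlation. We also prove, exactly in finite dimension, that the Bayes exchange rate between redundancy and relevance is at most one. For a sparse prior the guarantee fails by an arbitrarily large factor.

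## 1 Introduction

Anonymous (2027) studies in-context regression when $\ell$ demonstrations and a query in $\mathbb R^d$ are correlated through a kernel $S$. For one-step linear attention, weak correlation helps when the relevance $\mathcal Q$ exceeds the redundancy $\mathcal R$ times an exchange rate. That rate is approximately $\ell/(d(1+\rho))$, where $\rho$ is the noise variance. Other learners have other rates.

Someone who assembles a prompt may know $S$ but know little about the learner's prior or the effective dimension of the task. This suggests a question about the kernel alone:

> *How many independent demonstrations can a structured prompt replace, whatever the learner's task prior?*

We answer it for Bayes-optimal learners with log-concave priors. The class contains all Gaussians, Laplace priors and uniform distributions on convex bodies. With $K$ the context block of $S$ and $q$ the query index, the answer is

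$$
\boxed{N(S)=\inf_{g>0}\frac{\operatorname{tr}\,[gK(I+gK)^{-1}]}{[gS(I+gS)^{-1}]_{qq}}.}\tag{1}
$$

The numerator counts the directions that the context resolves at scale $g$. The denominator is the ridge leverage of the query, which is small when the context already explains it. The prior, the dimension and the noise select a value of $g$, and the infimum covers the least favorable one.

**Contributions.**

1. **A sharp guarantee.** The prompt is worth $N(S)$ independent demonstrations, with explicit errors that do not involve $d$ (Theorem 1). A Gaussian prior gives the converse (Theorem 2).
2. **The worth of coherent structure.** We have $N=\ell$ for transitive kernels and $N\ge\ell/2$ for autoregressive forecasting. For an arbitrary kernel, the full length is retained on average over the choice of query.
3. **A universal exchange rate.** For every log-concave prior and all $d$, $\rho>0$ and $\ell\ge2$, the Bayes exchange rate is at most one (Theorem 3).

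Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the law, Section 5 evaluates it, and Section 6 treats weak structure and sparse priors. The appendices contain the remaining proofs.

## 2 Related Work

**Correlated prompts.** The model, the statistics $\mathcal R,\mathcal Q$ and the exchange rate come from Anonymous (2027). That paper treats the Bayes predictor for an isotropic Gaussian prior and evaluates its rate above interpolation numerically. Our Lemma 1 extends its decomposition of the Bayes risk. Letey et al. (2026) obtain the effective length $\ell(1+\rho)/(1+\rho+\mathcal R)$ for linear attention with bounded redundancy and an independent query. Nguyen et al. (2026) measure task descriptions in units of demonstrations.

**Regression with dependent samples.** Atanasov et al. (2025), Moniri and Hassani (2025), and Lahiry and Tieplova (2026) compute proportional-limit risks for ridge regression. The first allows a correlated test point, and it matches degrees of freedom between samples and features, which is the ridge analogue of our Proposition 1. Bresler et al. (2020) and Ziemann and Tu (2022) study when mixing time affects learning rates. To our knowledge, no earlier result gives a sharp comparison with independent samples that is uniform over priors, dimensions and kernels.

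**Bayesian linear models.** Fixed-point formulas are known for product priors in the proportional limit (Reeves and Pfister, 2019; Barbier et al., 2019; Li et al., 2022). Chen and Xia (2023) allow other priors under convergence and concentration hypotheses. Cheng and Montanari (2024) obtain dimension-free multiplicative estimates for ridge regression with independent samples. Proposition 1 is a dimension-free estimate for any log-concave prior and any sample kernel.

**Methods.** Our interpolation follows Barbier and Macris (2019) and the Hamilton–Jacobi viewpoint of Mourrat (2021). Its concentration input, Lemma 3, is analogous to concentration around the statistical dimension (Amelunxen et al., 2014) and is related to the study of Gaussian convolutions by Klartag and Putterman (2023). Log-concavity is also a dividing line in Celentano and Montanari (2022). Ridge leverage scores are standard in kernel approximation (El Alaoui and Mahoney, 2015).

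## 3 Setup

**Structured prompts.** The kernel $S$ is positive semidefinite with unit diagonal, indexed by $1,\dots,\ell,q$. Its context block is $K$ and its query–context column is $k_q$. Put $\mathcal R=\|K-I\|_F^2/\ell$ and $\mathcal Q=\|k_q\|^2$. Features are centered and jointly Gaussian, with $\mathbb E[x_ux_v^\top]=S_{uv}I_d/d$. Labels are $y_v=x_v^\top w+\epsilon_v$, with independent $\mathcal N(0,\rho)$ noise and $\rho>0$.

The task $w$ is independent of the features and noise. Its prior is *admissible* if it has a log-concave density and $\operatorname{tr}\operatorname{Cov}(w)\le d$. The second condition only fixes the scale of $\rho$.

**The learner.** The Bayes prediction is $x_q^\top\mathbb E[w\mid\text{context}]$. This rule does not depend on $S$, so it is also what an unrestricted model learns from independent prompts. If its mean squared error is $\mathcal L(S)$, write

$$\mathcal E(S)=(\mathcal L(S)-\rho)/\rho .$$

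Let $\mathcal E_m$ be the same quantity for $m$ independent demonstrations and an independent query. Throughout, $C$ denotes a universal constant that may change between occurrences, and $L=\log(e^2+\ell/\rho)$.

**Weighted experiments.** Put $\theta=(w-\mathbb Ew)/\sqrt{d\rho}$. Given weights $\lambda_i\ge0$, observe $z_i$ and $\sqrt{\lambda_i}\,z_i^\top\theta+\xi_i$, where all $z_i\in\mathbb R^d$ and $\xi_i\in\mathbb R$ are independent standard Gaussians. We include a dummy index with $\lambda_0=0$. With $A$ the posterior covariance of $\theta$, define

$$
E(\lambda)=\mathbb E\operatorname{tr}A,\qquad v_i=\mathbb E[z_i^\top Az_i],\qquad D_\lambda(g)=\sum_i\frac{g\lambda_i}{1+g\lambda_i}.
$$

Thus $v_0=E(\lambda)$, and $m$ unit weights give $E(\lambda)=\mathcal E_m$. Write $D_K$ when $\lambda$ is the spectrum of $K$. Set $h_q(g)=[gS(I+gS)^{-1}]_{qq}$ and $N_g=D_K(g)/h_q(g)$, so that $N(S)=\inf_gN_g$.

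**Lemma 1 (Spectral form).** *Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $K$. There are probabilities $\mu_0,\dots,\mu_\ell$, depending only on $S$, such that*

$$
\mathcal E(S)=\sum_i\mu_iv_i,\qquad \sum_i\mu_i\lambda_i=\mathcal Q,\qquad \sum_i\frac{\mu_i\,g}{1+g\lambda_i}=\frac{h_q(g)}{1-h_q(g)}.\tag{2}
$$

*Proof.* Rotating the context into the eigenbasis of $K$ gives the weighted experiment. Let $\tilde k$ be $k_q$ in this basis. Set $\mu_i=\tilde k_i^2/\lambda_i$ for $i\ge1$, with $0/0=0$, and give the remaining mass to $\mu_0$. Gaussian conditioning yields $\sqrt d\,x_q=\sum_i\pm\sqrt{\mu_i}\,z_i$. In $\mathcal E(S)=d\,\mathbb E[x_q^\top Ax_q]$, the cross terms vanish by the symmetry $z_i\mapsto-z_i$. The last sum in (2) equals $g-g^2k_q^\top(I+gK)^{-1}k_q$. By the Schur complement formula this is $(1-h_q)^{-1}-1$. □

## 4 The Leverage Law

Let $\operatorname{mmse}(s)$ be the Bayes squared error for estimating $\theta$ from $\sqrt s\,\theta+\mathcal N(0,I_d)$. Define the *task dimension at error level $g$* by

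$$\Delta(g)=g\,s,\quad\text{where }\operatorname{mmse}(s)=g,$$

with $\Delta(g)=0$ for $g\ge\operatorname{mmse}(0)$. For $w\sim\mathcal N(0,I_d)$ it equals $d(1-\rho g)_+$. Log-concavity makes $\Delta$ nonincreasing (Appendix A). The estimation error lies where this function crosses the increasing function $D_\lambda$.

**Proposition 1 (Dimension matching).** *Let the prior be admissible, $\sum_i\lambda_i\le\ell$, $g\ge1/\ell$ and $0<\omega\le1/4$. With $\kappa=CL^5/\omega^3$,*

$$E(\lambda)\ge g\ \Longrightarrow\ \Delta\big(g/(1+\omega)\big)\ge(1-2\omega)D_\lambda(g)-\kappa,\tag{3}$$

$$E(\lambda)\le g\ \Longrightarrow\ \Delta\big((1+\omega)g\big)\le(1+2\omega)D_\lambda(g)+\kappa.\tag{4}$$

The proof (Appendices B and C) does not need the estimation error to concentrate. It uses concentration of the number of fitted degrees of freedom, which holds for every log-concave prior.

### 4.1 A guarantee for every log-concave prior

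**Theorem 1 (Leverage law).** *Let $0<\varepsilon<1$ and $n_0=CL^5/\varepsilon^4$. For every kernel $S$, dimension $d$ and admissible prior, if $n_0\le N\le N(S)$ and $m\le(1-\varepsilon)N$, then*

$$\mathcal E(S)\le\max\Big\{(1+\varepsilon)\,\mathcal E_m,\ \frac{n_0}{N}\Big\}.\tag{5}$$

The floor $n_0/N$ is roughly the excess risk of fitting $n_0$ parameters from $N$ samples.

**Reading the law.** With error terms suppressed, the proof in Appendix D has the following shape. Let $g$ be the estimation error on the structured context. Then $\mathcal E=\mathcal E(S)$ is at most $g$, and

$$
\frac{\mathcal E}{1+\mathcal E}\le h_q(g)\le\frac{D_K(g)}N\approx\frac{\Delta(g)}N\le\frac{\Delta(\mathcal E)}N .
$$

For $N$ independent demonstrations, the two ends of this chain are approximately equal. The unknown function $\Delta$ therefore drops out of the comparison.

### 4.2 Sharpness

**Theorem 2 (Converse).** *Let $0<\varepsilon<1$, and suppose $D:=D_K(g)\ge C\varepsilon^{-4}$. There are $d\le2D$ and $\rho\ge\varepsilon/(24g)$ such that, for $w\sim\mathcal N(0,I_d)$ and every $m\ge(1+\varepsilon)N_g$,*

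$$\mathcal E(S)\ge\max\Big\{\Big(1+\frac\varepsilon2\Big)\mathcal E_m,\ \frac D{2N_g}\Big\}.$$

**Corollary 1 (Exact threshold).** *Let the kernels $S_\ell$ have spectra in a fixed compact subset of $(0,\infty)$. Suppose $N(S_\ell)/\ell\to\nu$ and $m/\ell\to\nu'$. If $\nu'<\nu$, then $\mathcal E(S_\ell)\le\mathcal E_m+o(1)$ along every sequence of dimensions, admissible priors and noise levels with $\inf\rho>0$. If $\nu'>\nu$, this fails along some such sequence.*

## 5 The Worth of Coherent Structure

Call $S$ *transitive* if it is invariant under a group of permutations acting transitively on all $\ell+1$ indices. The normalized heat kernel of a vertex-transitive graph is an example, at every diffusion time.

**Proposition 2 (Values of $N$).**

1. *Always, $\ell/(1+\mathcal R)\le N(S)\le\ell$.*
2. *For weak structure, $N(S)/\ell=1-\frac14(\mathcal R-\mathcal Q)_++O(\|S-I\|^3)$.*
3. *If $S$ is transitive, then $N(S)=\ell$.*
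4. *If $S_{ij}=\varphi^{|i-j|}$ with $|\varphi|<1$ and $q=\ell+1$, then*
$$N(S)\ge\frac{1+\sqrt{1-\varphi^2}}2\,\ell .$$
*For fixed $\varphi$, the ratio of the two sides tends to one as $\ell\to\infty$.*

The proof is in Appendix E. Part 4 allows the correlation length to grow with the prompt, or even to exceed it. In the sense of (5), forecasting from autoregressive features costs at most a factor of two in sample size, with no burn-in that depends on the mixing time. Corollary 1 shows that two is the best constant.

For a general kernel, some query positions are worse than others. The losses are offset at the remaining positions.

**Corollary 2 (Average query).** *Fix any kernel on $\ell+1$ points with $\ell\ge n_0$. Let each point serve in turn as the query, and let $\rho(1+\bar{\mathcal E})$ be the harmonic mean of the resulting risks. Then $\bar{\mathcal E}$ satisfies (5) with $N=\ell$.*

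## 6 Exchange Rates and the Role of Log-Concavity

Proposition 2 suggests that, for weak structure, one unit of relevance always pays for one unit of redundancy. This holds without the error terms of Theorem 1.

**Theorem 3 (Universal exchange rate).** *Fix an admissible prior, $\rho>0$ and $\ell\ge2$. As $S\to I$,*

$$\mathcal E(S)-\mathcal E_\ell=c_R\mathcal R-c_Q\mathcal Q+O(\|S-I\|^3),$$

*where $c_Q>0$ and*

$$\frac{c_R}{c_Q}\le\frac{\ell^2}{(\ell-1)(\ell+2)}\le1.\tag{6}$$

*No constant smaller than one is valid for all such models.*

The proof is in Appendix F.

**Remark 1 (Homophily).** Consider the block model of Anonymous (2027), with edge probabilities $(a\pm b)/\ell$ and signed context composition $s$. By Proposition 2 of that paper, the expected internal degree minus the expected query degree is $b(s^2-s)-(a+b)/\ell$. This is negative for $b>0$ and $0\le s\le1$. Hence, at leading order in diffusion time, a homophilic context drawn mostly from the query's community helps every admissible Bayes learner on average. For one-step attention, that paper finds no helpful homophilic regime once $\ell/(d(1+\rho))\ge(1+\sqrt2)/2$.

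Theorem 1 has no analogue for arbitrary priors, even with a worse constant.

**Proposition 3 (A sparse counterexample).** *Fix $j\ge2$ and $\rho=1$. Let $S$ be block diagonal with $n$ all-ones blocks of size $j$, so that $N(S)=\ell=nj-1$. Let $d=(1+j)^{2n}$, and let $w$ be $\sqrt d$ times a uniformly random coordinate vector. As $n\to\infty$,*

$$\liminf\mathcal E(S)\ge1/j,\qquad\text{while}\qquad\mathcal E_m\to0\ \text{ for }m=\lceil12n\log(1+j)\rceil .$$

Here $m/\ell\to12\log(1+j)/j$, which can be arbitrarily small. The proof is in Appendix G.

## 7 Discussion

The risk on a structured prompt depends on the prior, but its guaranteed worth over log-concave priors depends only on the kernel. Length is lost when the query has more leverage than a typical demonstration. Redundancy that the query shares equally with the context costs nothing.

**Scope.** The results concern Bayes-optimal prediction with Gaussian features, linear tasks and independent Gaussian noise. They make no claim about a particular trained architecture. Theorem 1 says little when the risk is below its floor, or when the learning curve is so flat that the factor $1+\varepsilon$ absorbs a large change in $m$. We do not know whether $N(S)=\ell$ implies $\mathcal E(S)\le\mathcal E_\ell$ with no error term.

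## A Gaussian Channel Identities

**Derivatives.** For $W\succeq0$, observe $Y=W^{1/2}\theta+\mathcal N(0,I_d)$. Let $A$ be the posterior covariance, $M(W)=\mathbb EA$ and $F(W)=2I(\theta;Y)$. For any prior with finite fourth moments (Payaró and Palomar, 2009; Reeves et al., 2018),

$$\mathrm dF=\operatorname{tr}(M\,\mathrm dW),\qquad \mathrm dM=-\mathbb E[A\,\mathrm dW\,A].\tag{7}$$

Further Gaussian integration by parts expresses each higher derivative as the mean of a polynomial in posterior draws. Each draw has the prior as its marginal law, and log-concave laws have all moments. These derivatives are therefore bounded and continuous on the closed cone, which justifies the differentiations below.

**Log-concavity.** For a density $e^{-U}$ with $\nabla^2U\succ0$, Brascamp and Lieb (1976) prove

$$\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f].$$

The posterior of $\eta=W^{1/2}\theta$ is a log-concave measure multiplied by $e^{-\|Y-\eta\|^2/2}$. By approximation it satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Taking $f$ linear gives

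$$W^{1/2}AW^{1/2}\preceq I,\qquad\text{and hence}\qquad AWA\preceq A.\tag{8}$$

By (7), $M$ is nonincreasing in the semidefinite order. On the other hand, $\operatorname{tr}(WM(W))$ is nondecreasing, because its differential is $\mathbb E\operatorname{tr}[(A-AWA)\,\mathrm dW]$.

Taking $W=sI$ shows that $s\operatorname{mmse}(s)$ is nondecreasing. Also, $\operatorname{mmse}(s)\le d/s$ decreases strictly to zero. Thus $\Delta$ is well defined and nonincreasing.

**Random designs.** We allow a weighted experiment to include a side observation $\sqrt t\,\theta+\mathcal N(0,I_d)$. Given the $z_i$, it is equivalent to the channel with $W=tI+\sum_i\lambda_iz_iz_i^\top$. Write

$$a=\operatorname{tr}A,\qquad E=\mathbb Ea,\qquad G_{ij}=z_i^\top Az_j,\qquad G'_{ij}=z_i^\top A^2z_j,\qquad P=\sum_i\lambda_iv_i.$$

By (8), $0\le\lambda_iG_{ii}\le1$. A superscript $(i)$ means that $\lambda_i$ has been set to zero.

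**Lemma 2.** *For $i\ne j$,*

$$v_i\le\frac{E^{(i)}}{1+\lambda_iE^{(i)}},\tag{9}$$

$$v_j-v_i=(\lambda_i-\lambda_j)\,\mathbb E[G_{ii}G_{jj}+G_{ij}^2].\tag{10}$$

*Proof.* Let $\hat\theta^{(i)}$ be the posterior mean without observation $i$. The residual $r=z_i^\top(\theta-\hat\theta^{(i)})$ has second moment $E^{(i)}$, and the data determine $\sqrt{\lambda_i}\,r+\xi_i$. The best linear estimate of $r$ from this quantity has the error on the right of (9).

For (10), rotate the pair with velocities $\dot z_i=z_j$ and $\dot z_j=-z_i$. This preserves its law, and $\dot W=(\lambda_i-\lambda_j)(z_iz_j^\top+z_jz_i^\top)$. Differentiate the constant $\mathbb E[z_i^\top M(W)z_j]$ using (7). □

Taking $j=0$ gives $E-v_i=\lambda_i\mathbb E[aG_{ii}+G'_{ii}]$. Equivalently,

$$(1+\lambda_iE)\,v_i=E-\operatorname{Cov}(a,\lambda_iG_{ii})-\lambda_i\mathbb EG'_{ii}.\tag{11}$$

## B Concentration of the Degrees of Freedom

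**Lemma 3.** *Let $V=\sum_ib_i\lambda_iG_{ii}$ with deterministic $b_i\in[0,1]$. For every $p\ge2$,*

$$\|V-\mathbb EV\|_p\le C\big(p^{3/2}\sqrt P+p^3\big).$$

*Proof.* **Fixed design.** Condition on the $z_i$. The matrix $W'=\sum_ib_i\lambda_iz_iz_i^\top$ satisfies $0\preceq W'\preceq W$. Hence $W'=W^{1/2}JW^{1/2}$ with $0\preceq J\preceq I$. We may assume $W'\neq0$, so that $V>0$.

Put $B(y)=\operatorname{Cov}(\eta\mid Y=y)$, so that $V=\operatorname{tr}(JB(Y))$. Let $\langle\cdot\rangle$ denote posterior expectation, and set $\phi=(\eta-\langle\eta\rangle)^\top J(\eta-\langle\eta\rangle)$. If $e^{-U}$ is the density of $Y$, differentiation in $y$ gives

$$\nabla^2U=I-B,\qquad \nabla V=\operatorname{Cov}(\eta,\phi\mid Y=y).$$

The posterior Poincaré inequality says that the bilinear form

$$\mathcal D(f_1,f_2)=\langle\nabla f_1\cdot\nabla f_2\rangle-\operatorname{Cov}(f_1,f_2\mid Y=y)$$

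is positive semidefinite. Since $\langle\nabla\phi\rangle=0$, every vector $c$ satisfies

$$\mathcal D(\phi,c^\top\eta)=-c^\top\nabla V,\qquad \mathcal D(c^\top\eta,c^\top\eta)=c^\top(I-B)c .$$

Moreover, $\mathcal D(\phi,\phi)\le4\operatorname{tr}(J^2B)\le4V$. Cauchy–Schwarz for $\mathcal D$ therefore yields

$$(\nabla\sqrt V)(\nabla\sqrt V)^\top\preceq\nabla^2U .$$

Now apply Brascamp–Lieb a second time, to the law of $Y$. To avoid a singular Hessian, add $\delta\|y\|^2$ to $U$ and let $\delta\downarrow0$. For smooth $\psi$ we obtain

$$\operatorname{Var}\psi(\sqrt V)\le\mathbb E\,\psi'(\sqrt V)^2.$$

A real random variable with Poincaré constant one has centered $L^p$ norm at most $Cp$ (Gromov and Milman, 1983). Put $\bar V=\mathbb E[V\mid z]$. Expanding $V$ around $(\mathbb E[\sqrt V\mid z])^2\le\bar V$ gives

$$\mathbb E\big[|V-\bar V|^p\mid z\big]^{1/p}\le C\big(p\sqrt{\bar V}+p^2\big).\tag{12}$$

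**Random design.** Write $\bar V=\sum_ib_i\sigma_i$, where $\sigma_i=\lambda_iz_i^\top M(W)z_i\in[0,1]$. Put $\Sigma=\sum_i\sigma_i$, so that $\mathbb E\Sigma=P$.

Deleting observation $j$ can only increase $M$, and can only decrease $\operatorname{tr}(WM)=t\operatorname{tr}M+\Sigma$. Consequently

$$\sigma_i^{(j)}\ge\sigma_i\quad(i\neq j),\qquad \sum_{i\ne j}(\sigma_i^{(j)}-\sigma_i)\le\sigma_j .$$

It follows that $|\bar V-\bar V^{(j)}|\le\sigma_j$.

Let $\mathbb E_j$ condition on $z_1,\dots,z_j$. Since $\bar V^{(j)}$ does not involve $z_j$, the martingale differences $\delta_j$ of $\bar V$ satisfy $|\delta_j|\le\mathbb E_j\sigma_j+\mathbb E_{j-1}\sigma_j\le2$. We use Burkholder's inequality and the dual Doob inequality (Burkholder, 1988; Garsia, 1973):

$$\Big\|\sum\delta_j\Big\|_p\le p\,\Big\|\sum\delta_j^2\Big\|_{p/2}^{1/2},\qquad \Big\|\sum\mathbb E_j\sigma_j\Big\|_r\le r\,\|\Sigma\|_r\quad(r\ge1).$$

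The second also holds with $\mathbb E_{j-1}$. Together they give

$$\|\bar V-\mathbb EV\|_p\le\sqrt2\,p^{3/2}\|\Sigma\|_p^{1/2}.$$

Taking all $b_i=1$ shows that $\|\Sigma\|_p\le2P+2p^3$. Substitute this bound in the last display and in (12), using $\bar V\le\Sigma$. □

## C Proof of Proposition 1

**Counting degrees of freedom.** We first show that, for any weights and any $t\ge0$,

$$E\ge\frac1{2\ell}\ \Longrightarrow\ |P-D_\lambda(E)|\le C\big(L^{3/2}\sqrt{D_\lambda(E)}+L^3\big).\tag{13}$$

Take $b_i=\lambda_iE/(1+\lambda_iE)$, with $V$ and $W'$ as in Appendix B. Multiplying (11) by $b_i/E$ and summing gives

$$D_\lambda(E)-P=\frac{\operatorname{Cov}(a,V)+\mathbb E\operatorname{tr}(AW'A)}E .$$

By (8), the second term in the numerator lies in $[0,E]$.

Log-concave vectors satisfy $(\mathbb E\|\theta\|^4)^{1/2}\le C\,\mathbb E\|\theta\|^2$ (Borell, 1974), so $\|a\|_2\le C/\rho$. Interpolating between the first two moments,

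$$\|a\|_{L/(L-1)}\le E\,(\|a\|_2/E)^{2/L}\le CE .$$

Hölder's inequality and Lemma 3 with $p=L$ now give $|P-D_\lambda(E)|\le C(L^{3/2}\sqrt P+L^3)$. Since $\sqrt P\le\sqrt{D_\lambda(E)}+|P-D_\lambda(E)|^{1/2}$, this implies (13).

**Interpolation.** Suppose first that $E(\lambda)=g$, and put $D=D_\lambda(g)$. For $u\in[0,1]$ and $x>0$, define

$$f(u,t)=\mathbb EF\Big(tI+u\sum_i\lambda_iz_iz_i^\top\Big),\qquad \Lambda(u,x)=\max_{t\ge0}\,[f(u,t)-tx].$$

By (7), $\partial_tf$ and $u\,\partial_uf$ are the quantities $E$ and $P$ for weights $u\lambda$ and side strength $t$. The first is nonincreasing in $u$ and decreases strictly to zero in $t$. Thus the maximizer is unique, and at the maximizer

$$\partial_tf=x_u:=\min\{x,E(u\lambda)\},\qquad\text{where }E(u\lambda)\ge g.$$

The envelope theorem gives $\partial_u\Lambda=\partial_uf$ there. It also gives $x\,\partial_x\Lambda(0,x)=-\Delta(x)$.

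Let $x\in[g/2,2g]$. Then $x_u\ge1/(2\ell)$ and $D_\lambda(ux_u)\le2D$. For $u\ge e^{-L}$ we apply (13) to the weights $u\lambda$. For smaller $u$, both $\partial_uf$ and $D_\lambda(ux_u)/u$ lie in $[0,\ell/\rho]$, so their difference integrates to at most one. Hence

$$\Big|\Lambda(1,x)-\Lambda(0,x)-\int_0^1D_\lambda(ux_u)\frac{\mathrm du}u\Big|\le\gamma:=C\big(L^{5/2}\sqrt D+L^4\big).$$

The integral is at most $\Phi(x)=\sum_i\log(1+\lambda_ix)$, with equality at $x=g$. Also, $\Lambda(1,x)\ge f(1,0)=\Lambda(1,g)$. Therefore $\Psi=\Lambda(0,\cdot)+\Phi$ satisfies

$$\Psi(g)\le\Psi(x)+2\gamma\qquad(g/2\le x\le2g).$$

**Locating the crossing.** The function $x\Psi'(x)=D_\lambda(x)-\Delta(x)$ is nondecreasing. Apply the last inequality at $x_\pm=g(1+\omega)^{\pm1}$. Since $\log(1+\omega)\ge\omega/2$,

$$\Delta(x_-)\ge D_\lambda(x_-)-4\gamma/\omega,\qquad \Delta(x_+)\le D_\lambda(x_+)+4\gamma/\omega .$$

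We have $D_\lambda(x_-)\ge(1-\omega)D$, $D_\lambda(x_+)\le(1+\omega)D$ and $4\gamma/\omega\le\omega D+CL^5/\omega^3$. This proves (3) and (4) when $E(\lambda)=g$.

If $E(\lambda)>g$, apply (3) at $E(\lambda)$ and use the monotonicity of $\Delta$ and $D_\lambda$. If $E(\lambda)<g\le\operatorname{mmse}(0)$, choose $u\in[0,1]$ with $E(u\lambda)=g$ and apply (4) to $u\lambda$. For larger $g$, the left side of (4) is zero. □

## D Proofs of Theorems 1 and 2 and Their Corollaries

**Theorem 1.** Put $x=\mathcal E(S)$ and $g=\max_iE^{(i)}$, where the weights are the spectrum of $K$. By (9), $v_i\le g/(1+g\lambda_i)$ for every $i$. Lemma 1 then gives $x\le g$ and

$$\frac x{1+x}\le h_q(g)\le \frac{D_K(g)}N.$$

Deleting one weight lowers $D_K$ by at most one. So there are weights $\lambda'$, of total at most $\ell$, with

$$E(\lambda')=g\ge x,\qquad D_{\lambda'}(g)\ge\frac{Nx}{1+x}-2.\tag{14}$$

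The rest of the proof uses only (14) and $n_0\le N\le\ell$.

Suppose (5) fails, and take $\omega=\varepsilon/8$. Then $x/(1+\omega)^2$ exceeds both $\mathcal E_m$ and $1/\ell$. Apply (3) to $\lambda'$ at level $g$, and apply (4) to $m$ unit weights at level $x/(1+\omega)^2$. This gives

$$(1-2\omega)\frac{Nx}{1+x}-2-\kappa\le\Delta\Big(\frac g{1+\omega}\Big)\le\Delta\Big(\frac x{1+\omega}\Big)\le(1+2\omega)\frac{mx}{1+x}+\kappa .$$

Now $(1-2\omega)N-(1+2\omega)m\ge\varepsilon N/2$. Also, $x>n_0/N$ implies $x/(1+x)\ge n_0/(2N)$. Thus $\varepsilon n_0/4\le2\kappa+2$, which is false once the constant in $n_0$ is large enough. □

**Corollary 2.** Let $g$ be the maximum of $E^{(i)}$ over both $i$ and the choice of query. As above, each excess risk $\mathcal E_{[q]}$ satisfies $\mathcal E_{[q]}\le g$ and $\mathcal E_{[q]}/(1+\mathcal E_{[q]})\le h_q(g)$. Averaging over $q$ gives, for $x=\bar{\mathcal E}$,

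$$x\le g,\qquad \frac x{1+x}\le\frac{D_S(g)}{\ell+1}.$$

Eigenvalue interlacing gives $D_S\le D_K+1$ for every context block $K$. Hence (14) holds with $N=\ell$. □

**Theorem 2.** Set

$$\delta=\varepsilon/12,\qquad d=\lceil(1+\delta)D\rceil,\qquad s=\delta D/g,\qquad\rho=s/d.$$

Then $A=(sI+W)^{-1}$, so $sa+\sum_i\lambda_iG_{ii}=d$. Lemma 3 with $p=2$ gives $\operatorname{Var}a\le Cd/s^2$.

By rank-one interlacing, $E^{(i)}\le E+1/s$. Hence (9) gives $d\le sE+D_K(E+1/s)$. Since $d\ge sg+D_K(g)$, it follows that $E\ge g-1/s$.

The two correction terms in (11) total at most $C\sqrt d/s$, because $0\le\lambda_iG_{ii}\le1$ and $A\preceq I/s$. As $sg=\delta D$ and $D\ge C\delta^{-4}$, we obtain

$$v_i\ge\Big(1-\frac{C}{\delta\sqrt D}\Big)\frac g{1+g\lambda_i}\ge(1-\delta)\frac g{1+g\lambda_i}.$$

Lemma 1 now gives $\mathcal E(S)\ge(1-\delta)D/(N_g-D)\ge D/(2N_g)$.

Finally, $d+1\le(1+2\delta)D$. The mean of an inverse Wishart matrix gives

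$$\mathcal E_m\le\frac d{m-d-1}\le\frac{1+2\delta}{1+\varepsilon}\cdot\frac D{N_g-D}.$$

The claim follows from $(1-\delta)(1+\varepsilon)/(1+2\delta)\ge1+\varepsilon/2$. □

**Corollary 1.** The first assertion follows from Theorem 1, because $\mathcal E_m\le1/\rho$ and $\varepsilon$ can be arbitrarily small.

For the second, the spectral assumption gives $N_g/\ell\to1$ uniformly in $\ell$, both as $g\to0$ and as $g\to\infty$. We can therefore choose $g$ in a fixed compact interval with $m\ge(1+\varepsilon)N_g$, for some fixed $\varepsilon>0$ and all large $\ell$. On that interval, $D_K(g)$ and $N_g$ are both of order $\ell$. Theorem 2 then bounds both $\rho$ and $\mathcal E(S_\ell)-\mathcal E_m$ away from zero. □

## E Proof of Proposition 2

**General bounds.** As $g\to0$, $N_g\to\ell$. Jensen's inequality with weights $\lambda_i/\ell$ gives $D_K(g)\ge g\ell/(1+g(1+\mathcal R))$. By (2), $h_q(g)\le g/(1+g)$. Dividing proves part 1.

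**Weak structure.** Put $T=S-I$ and $h=g/(1+g)$. Uniformly in $g$,

$$gS(I+gS)^{-1}=I-(1-h)(I+hT)^{-1}=h\big[I+(1-h)T-h(1-h)T^2+O(\|T\|^3)\big].$$

The same expansion holds for $K$. Hence $N_g/\ell=1-h(1-h)(\mathcal R-\mathcal Q)+O(\|T\|^3)$. Take the infimum over $0<h<1$.

**Transitive kernels.** Every diagonal entry of $(I+gS)^{-1}$ equals $1-h_q$. Its context block dominates $(I+gK)^{-1}$. Taking traces gives $D_K\ge\ell h_q$.

**Autoregressive kernels.** Observe the Markov chain $\zeta\sim\mathcal N(0,gS)$ in unit white noise. Then $D_K(g)$ is the total posterior variance of $\zeta_1,\dots,\zeta_\ell$ given the first $\ell$ observations. Likewise, $h_q(g)$ is the posterior variance of $\zeta_{\ell+1}$ given all observations.

Let $p_i$ be the variance of $\zeta_i$ given the observations before $i$. This sequence is nonincreasing, with

$$p_1=g,\qquad p_{i+1}=g(1-\varphi^2)+\varphi^2\frac{p_i}{1+p_i}.$$

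Put $p=p_{\ell+1}$ and $r=1+p$, so that $h_q=p/r$. By the Markov property and reversibility, the posterior precision of $\zeta_i$ given the first $\ell$ observations is

$$\frac1{p_i}+\frac1{p_{\ell+1-i}}-\frac1g+1\le\frac2p-\frac1g+1 .$$

The recursion and $p_\ell\ge p$ give $p/g\ge(1-\varphi^2)r/(r-\varphi^2)$. Therefore

$$\frac{N_g}\ell\ge\frac r{1+r-p/g}\ge\frac{r(r-\varphi^2)}{r^2-\varphi^2}.$$

Over $r\ge1$, the right side is minimized at $r=1+\sqrt{1-\varphi^2}$, where it equals $r/2$. Choose $g$ so that the fixed point of the recursion gives this $r$. As $\ell\to\infty$, the $p_i$ converge to that fixed point, and both inequalities become asymptotic equalities. □

## F Proof of Theorem 3

**The coefficients.** Lemma 1 and (10) give

$$\mathcal E(S)=E(\lambda)-\sum_i\mu_i\lambda_i\,\mathbb E[aG_{ii}+G'_{ii}].$$

The function $E$ is smooth and symmetric. Moreover, $\sum_{i\ge1}(\lambda_i-1)=0$ and $\sum_{i\ge1}(\lambda_i-1)^2=\ell\mathcal R$. Taylor's theorem gives the stated expansion, with

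$$c_Q=\frac1\ell\,\mathbb E[a\operatorname{tr}G+\operatorname{tr}G']>0,\qquad c_R=\frac\ell2\,(\partial_1^2-\partial_1\partial_2)E .$$

These expressions are evaluated at unit weights, with $G$ and $G'$ regarded as $\ell\times\ell$ matrices.

By (7), $\partial_iE=\partial_tv_i$. Differentiating (10) in $t$ and then in $\lambda_1$ therefore gives

$$c_R=-\frac\ell2\,\partial_t\,\mathbb E[G_{11}G_{22}+G_{12}^2]\Big|_{t=0}.$$

**Rotation invariance.** At unit weights, the law of $G$ is invariant under orthogonal conjugation. Thus, for some scalars $\beta_1,\beta_2$,

$$\mathbb E[G_{ij}G_{kl}]=\beta_1\delta_{ij}\delta_{kl}+\beta_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

Contracting indices gives

$$\mathbb E[G_{11}G_{22}+G_{12}^2]=\frac{\mathbb E\chi(G)}{\ell(\ell-1)(\ell+2)},\qquad \chi(G)=\ell(\operatorname{tr}G)^2+(\ell-2)\operatorname{tr}G^2 .$$

**Convexity.** Let $G_t$ include the side observation of strength $t$. Applying (7) with the current posterior as prior gives $\mathbb E[G_t\mid\text{context}]=G-tG'+o(t)$. The function $\chi$ is convex, so it lies above its tangent at $G$. Hence

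$$-\partial_t\mathbb E\chi(G_t)\big|_{t=0}\le2\,\mathbb E\big[\ell\operatorname{tr}G\operatorname{tr}G'+(\ell-2)\operatorname{tr}(GG')\big].\tag{15}$$

By (8), $G\preceq I$ and $\operatorname{tr}G'=\operatorname{tr}(AWA)\le a$. The right side of (15) is therefore at most $2\ell^2c_Q$, which proves (6).

**Sharpness.** Take a Gaussian prior with $d=1$ and $\ell\ge3$. Then $G_t$ is determined by the design, so (15) is an equality. As $\rho\to0$, $G$ tends to a rank-one projection. Each of $a$, $\operatorname{tr}G'$ and $\operatorname{tr}(GG')$ increases to the integrable variable $1/W$. Thus $c_R/c_Q\to\ell/(\ell+2)$, which approaches one as $\ell$ grows. □

## G Proof of Proposition 3

**Independent prompts.** The noiseless label vectors of the $d$ candidate tasks are independent $\mathcal N(0,I_m)$ vectors. Maximum likelihood prefers a given wrong candidate with probability at most $\mathbb E\exp(-\chi_m^2/4)=(3/2)^{-m/2}$. A wrong choice has excess risk two. Hence $\mathcal E_m\le2d(3/2)^{-m/2}\to0$.

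**The structured prompt.** Now the candidate label vectors, including the query coordinate, are independent $\mathcal N(0,S)$ vectors. Compare the true law with a law $\mathbb P_0$ under which the labels are $\mathcal N(0,I+S)$ and independent of the features.

The likelihood ratio is an average of $d$ terms, one for each candidate. Under $\mathbb P_0$, given the labels, these terms are independent with mean one. A Gaussian integral shows that each has unconditional second moment $\det(I+S)=(1+j)^n$. The $\chi^2$ divergence is therefore at most $(1+j)^n/d\to0$, so the total variation distance also tends to zero.

Under $\mathbb P_0$, the query label given everything observed is Gaussian with variance $1/[(I+S)^{-1}]_{qq}=1+1/j$. Its conditional mean minimizes every truncated squared loss $\min\{(y_q-\hat y_q)^2,b\}$. These losses are bounded, so their optimal risks transfer to the true law as $n\to\infty$. Letting $b\to\infty$ gives $\liminf\mathcal L(S)\ge1+1/j$. □
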